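# Nearly optimal monotone updating rules for computing *D*-optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An updating rule computes new design weights from the current weights and the variance function $d$. It is called monotone if it never decreases the determinant, whatever the regression model. The best worst-case speed of such rules is studied for $m$ parameters, $n$ design points and the uniform initial design. For $0<\varepsilon\le1$, an explicit monotone algorithm is shown to meet the stopping rule $\max d\le(1+\varepsilon)m$ within $80\,\varepsilon^{-1}\log(16/\varepsilon)\log(32n/(m\varepsilon))$ iterations in every model. Conversely, if $\varepsilon\le10^{-3}$, $n/m\ge16$ is an integer and $m$ is sufficiently large, there is a model in which every monotone rule needs at least $\log(n/m)/(400\varepsilon)$ iterations. If also $n/m\ge1/\varepsilon$, the bounds agree up to a factor of order $\log(1/\varepsilon)$. The upper bound holds for Bayesian *D*-optimality with any prior, where the stopping time of the usual multiplicative algorithm is shown to be unbounded already for five design points.

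## 1. Introduction

Let uncorrelated observations with a common variance follow the regression model

$$E\,Y=\theta^{\mathrm T}u,\qquad\theta\in\mathbb R^m,\tag{1}$$

where $u$ is taken from a list $u_1,\dots,u_n$ of vectors spanning $\mathbb R^m$ (repetitions are allowed). We identify a design with its probability vector $w=(w_1,\dots,w_n)$. Its information matrix and variance function are

$$M(w)=\sum_{i=1}^nw_iu_iu_i^{\mathrm T},\qquad d(u_i,w)=u_i^{\mathrm T}M^{-1}(w)u_i .$$

A *D*-optimal design $w^*$ maximizes $\det M(w)$, and the efficiency of $w$ is $(\det M(w)/\det M(w^*))^{1/m}$. On the basis of the equivalence theorem [Kiefer and Wolfowitz (1960)], computations are stopped when

$$\max_{1\le i\le n}d(u_i,w)\le(1+\varepsilon)m.\tag{2}$$

This condition can be checked without knowing $w^*$, and it guarantees efficiency at least $1/(1+\varepsilon)$.

The standard multiplicative algorithms have the form

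$$w_i^{(r+1)}=w_i^{(r)}\,\frac{d(u_i,w^{(r)})-\beta_r}{m-\beta_r}.\tag{3}$$

The cases $\beta_r=0$ and $\beta_r=1$ go back to Titterington (1976, 1978). Dette, Pepelyshev and Zhigljavsky (2008) looked for updates that reach (2) sooner and remain monotone in every model. They proved that $\beta_r=\frac12\min_id(u_i,w^{(r)})$ is monotone and that the factor $\frac12$ cannot be increased. In their examples this choice saves about a third of the iterations. Yu (2010a,b) proved monotonicity for $\beta_r=1$ in models with intercept and for the Bayesian version of their rule.

Global rates came later. For $\beta_r=0$ the efficiency is $1-O(r^{-1}\log n)$ [Zhao (2022), Chu and Li (2026)], and the *average* of $O(\varepsilon^{-1}\log(n/m))$ iterates satisfies (2) [Cohen et al. (2019)]. For the iterates of a monotone rule, however, the bounds known to us either grow at least linearly in $m$ [Khachiyan (1996)] or depend on the conditioning of the model [see the overview in Li et al. (2026)].

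Here we ask how much can be gained if the form (3) is given up and only its guarantee is kept. An *updating rule* is any map that assigns a design $w'$ to the data $(w_i,d(u_i,w))_{i\le n}$. It may depend on $m$, $n$, $\varepsilon$ and the iteration number. It is *monotone* if $\det M(w')\ge\det M(w)$ for every model (1) and every $w$ with nonsingular $M(w)$.

Let $T(m,n,\varepsilon)$ be the least number of iterations within which some monotone rule, started at the uniform design, reaches (2) in every model. Theorems 1 and 2 show that, with absolute constants $c_1,c_2>0$,

$$c_1\,\frac{\log(n/m)}{\varepsilon}\ \le\ T(m,n,\varepsilon)\ \le\ c_2\,\frac{\log(n/m)}{\varepsilon}\,\log\frac1\varepsilon\tag{4}$$

whenever $\varepsilon\le10^{-3}$, $n/m\ge1/\varepsilon$ is an integer, and $m$ is sufficiently large in terms of $n/m$ and $\varepsilon$.

In Section 2 we construct the rule that gives the upper bound, and in Section 3 we prove the lower bound. Section 4 compares these results with known ones. Section 5 treats Bayesian *D*-optimality and shows that *E*-optimality admits no useful monotone rule.

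## 2. A multiplicative algorithm with a dead zone

Write

$$\Phi(w)=\frac1m\log\det M(w),\qquad g_i(w)=\frac{d(u_i,w)}m .$$

On positive vectors, $\Phi$ is concave with gradient $g$. For positive $w,y$ and $c>0$, with inequalities between vectors read coordinatewise,

$$\sum_iw_ig_i(w)=1,\qquad w_ig_i(w)\le\frac1m,\qquad y\ge cw\ \Rightarrow\ \Phi(y)\ge\Phi(w)+\log c,\ \ g(y)\le\frac{g(w)}c.\tag{5}$$

Fix $0<\varepsilon\le1$ and put

$$\kappa=\frac\varepsilon{16},\qquad a=\frac\kappa n,\qquad b=\frac2m,\qquad L=\log\frac ba=\log\frac{32n}{m\varepsilon},\qquad\eta=\frac\kappa L .$$

Let $\mathcal W$ be the set of designs with all weights in $[a,b]$. It contains the uniform design. For $w\in\mathcal W$, the main rule is

$$w_i'=\max\Big\{a,\ w_i\,\frac{g_i(w)}{c_i}\Big\},\qquad c_i=\operatorname{median}\Big\{\lambda-\eta\log\frac b{w_i},\ \ g_i(w),\ \ \lambda+\eta\log\frac{w_i}a\Big\},\tag{6}$$

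where $\lambda\in[1-\kappa,1+3\kappa]$ is chosen so that $\sum_iw_i'=1$. Thus $c_i$ is the value $g_i(w)$ clipped to an interval of length $\kappa$ that contains $\lambda$. The weight $w_i$ does not move if $g_i(w)$ lies in this interval.

The rule is well defined. Each $w_i'$ is continuous and nonincreasing in $\lambda$. For $\lambda=1-\kappa$ we have $c_i\le1$, so $\sum w_i'\ge1$. For $\lambda=1+3\kappa$ we have $c_i\ge1+2\kappa$, so $\sum w_i'\le\kappa+(1+2\kappa)^{-1}\le1$. Hence a suitable $\lambda$ exists and $w'$ is unique. Since $c_i\ge1-2\kappa\ge7/8$, (5) gives $w'\in\mathcal W$.

For positive $w$ we also use the finishing rule

$$w_i'=\frac{w_i\max\{g_i(w),\tau\}}{\sum_jw_j\max\{g_j(w),\tau\}},\qquad\tau=1+6\kappa.\tag{7}$$

Outside their stated domains, both rules leave the design unchanged.

**Theorem 1.** *Let $0<\varepsilon\le1$. The rules (6) and (7) are monotone. For every model (1) and every $w^{(0)}\in\mathcal W$ the following statements hold.*

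*(i) After $2\lceil2\eta^{-1}\log(1/\kappa)\rceil$ steps of (6), followed by $\lceil\eta^{-1}\rceil$ steps of (7), the design satisfies (2). The total number of steps is at most*

$$\frac{80}\varepsilon\,\log\frac{16}\varepsilon\,\log\frac{32n}{m\varepsilon}.\tag{8}$$

*(ii) If only (6) is used, then $w^{(r)}$ satisfies (2) for all $r\ge192\,\varepsilon^{-1}L\log(32n/\varepsilon)$.*

For the proof we attach a cost to each change of weights. For $w,y\in\mathcal W$ let

$$C(w,y)=\eta\sum_{y_i>w_i}\int_{w_i}^{y_i}\log\frac xa\,dx+\eta\sum_{y_i<w_i}\int_{y_i}^{w_i}\log\frac bx\,dx .$$

Both integrands lie in $[0,L]$. Moreover, a passage from $w_i$ to $y_i$ through $z_i$ crosses the whole interval between $w_i$ and $y_i$ in the same direction as the direct passage. Hence

$$0\le C(w,y)\le\kappa\|y-w\|_1,\qquad C(w,y)\le C(w,z)+C(z,y).\tag{9}$$

Let $k(s,t)=s\log(s/t)-s+t\ge0$, and let $K(y,w)=\sum_ik(y_i,w_i)$ be the Kullback–Leibler divergence. Terms with coefficient $g_i=0$ are omitted from sums of logarithms. We need three lemmas.

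**Lemma 1.** *For positive designs $w$ and $y$,*

$$\sum_iw_ig_i(w)\log\frac{y_i}{w_i}\ \le\ \Phi(y)-\Phi(w)\ \le\ \sum_iy_ig_i(y)\log\frac{g_i(w)}{g_i(y)} .$$

**Lemma 2.** *Let $w,y\in\mathcal W$, and let $w'$ be given by (6). Then*

$$\Phi(w')-\Phi(w)\ge C(w,w')+2\eta K(w',w),\tag{10}$$

$$\sum_iy_ig_i(y)\log\frac{w_i'}{w_i}\ge\Phi(y)-\Phi(w)-C(w,y)+C(w,w')+\eta K(y,w)-\eta K(w',w).\tag{11}$$

**Lemma 3.** *Let $w^{(0)},\dots,w^{(T)}\in\mathcal W$ be generated by (6), and let $y$ maximize $\Phi(\cdot)-C(w^{(T)},\cdot)$ on $\mathcal W$. Put*

$$E_r=\Phi(y)-\Phi(w^{(r)})-C(w^{(r)},y).$$

*Then $\max_ig_i(y)\le1+4\kappa$ and $E_0\ge\dots\ge E_T\ge0$. For $0\le s<T$,*

$$\sum_{r=s}^{T-1}\Big(\frac{E_r}2+\eta K(y,w^{(r)})\Big)\le Le^{-\eta s/2}.\tag{12}$$

Lemma 1 is not new. Its left half is the Ball–Barthe inequality [see Barthe (1998)], and inequalities like its right half underlie the analyses of Chu and Li (2026) and Padmanabhan (2026).

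**Proof of Lemma 1.** After a change of basis, $M(w)=I$ and $M(y)=\operatorname{diag}(\mu_1,\dots,\mu_m)$. Then $\sum_iw_iu_{ij}^2=1$ and $\sum_iy_iu_{ij}^2=\mu_j$. Jensen's inequality gives $\log\mu_j\ge\sum_iw_iu_{ij}^2\log(y_i/w_i)$, and summation over $j$ proves the left inequality.

Next, $d(u_i,y)=\sum_ju_{ij}^2/\mu_j$ and $d(u_i,w)=\sum_j(u_{ij}^2/\mu_j)\mu_j$. By Jensen's inequality again,

$$d(u_i,y)\log\frac{d(u_i,w)}{d(u_i,y)}\ge\sum_j\frac{u_{ij}^2}{\mu_j}\log\mu_j .$$

Multiplying by $y_i$ and summing over $i$ proves the right inequality. ■

**Proof of Lemma 2.** Let $I_i=[-\eta\log(b/w_i),\ \eta\log(w_i/a)]$. Evaluating the integrals gives

$$C(w,y)=\sum_i\max_{p\in I_i}p\,(y_i-w_i)+\eta K(y,w).$$

We have $c_i-\lambda\in I_i$. If $w_i'>w_i$, then $g_i(w)>c_i$, so $c_i-\lambda$ is the right endpoint of $I_i$. If $w_i'<w_i$, it is the left endpoint. Since all designs have total mass one,

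$$c^{\mathrm T}(y-w)\le C(w,y)-\eta K(y,w),\qquad c^{\mathrm T}(w'-w)=C(w,w')-\eta K(w',w).\tag{13}$$

Put $t_i=w_i'/w_i$ and $\hat c_i=g_i(w)/t_i$. Then $\hat c^{\mathrm T}w'=1$ and $\hat c_i\le c_i$. The last inequality can be strict only if $w_i'=a$, in which case $t_i\le1$ and $y_i\ge w_i'$. Consequently

$$\hat c_i\log t_i\ge c_i\log t_i,\qquad\hat c^{\mathrm T}(y-w')\le c^{\mathrm T}(y-w').\tag{14}$$

By Lemma 1 and (14),

$$\Phi(w')-\Phi(w)\ge\sum_ic_iw_i'\log t_i=c^{\mathrm T}(w'-w)+\sum_ic_i\,k(w_i',w_i).$$

Now (10) follows from (13) and $c_i\ge7/8\ge3\eta$.

To prove (11), note that $\log x\ge1-1/x$ implies

$$\log t_i=\log\frac{g_i(w)}{g_i(y)}+\log\frac{g_i(y)}{\hat c_i}\ge\log\frac{g_i(w)}{g_i(y)}+1-\frac{\hat c_i}{g_i(y)} .$$

Multiply by $y_ig_i(y)$ and sum. By Lemma 1 and (14), the left side of (11) is at least

$$\Phi(y)-\Phi(w)+1-\hat c^{\mathrm T}y\ \ge\ \Phi(y)-\Phi(w)-c^{\mathrm T}(y-w)+c^{\mathrm T}(w'-w).$$

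An application of (13) completes the proof. ■

**Proof of Lemma 3.** If $y_i\ge1/m$, then $g_i(y)\le1$ by (5). Otherwise put $h=(1-\kappa)e_i-(y-a\mathbf 1)$, where $e_i$ is the $i$th unit vector and $\mathbf 1=(1,\dots,1)^{\mathrm T}$. Then $\|h\|_1\le2(1-\kappa)$, and $y+\alpha h\in\mathcal W$ for small $\alpha>0$. The choice of $y$ and (9) give

$$\Phi(y+\alpha h)-\Phi(y)\le C(y,y+\alpha h)\le2\kappa(1-\kappa)\alpha .$$

Dividing by $\alpha$ and letting $\alpha\to0$, we obtain $(1-\kappa)g_i(y)-1\le g(y)^{\mathrm T}h\le2\kappa(1-\kappa)$. Thus $g_i(y)\le1+4\kappa$.

The choice of $y$ also gives $E_T\ge0$. By (9) and (10), $E_r-E_{r+1}\ge2\eta K(w^{(r+1)},w^{(r)})$. Hence the $E_r$ are nonincreasing and

$$\eta K(w^{(r+1)},w^{(r)})\le E_r/2\qquad(r<T).\tag{15}$$

Define

$$V_r=\sum_iy_ig_i(y)\log\frac{y_i}{w_i^{(r)}}-C(w^{(r)},y).$$

Clearly $V_0\le L$. The left inequality of Lemma 1, with the two designs interchanged, gives $V_r\ge E_r\ge0$. From (9), (11) and (15),

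$$V_r-V_{r+1}\ge\frac{E_r}2+\eta K(y,w^{(r)})\qquad(r<T).\tag{16}$$

On the other hand, the bound $g_i(y)\le2$ and the concavity of $\Phi$ give

$$V_r=\sum_ig_i(y)\,k(y_i,w_i^{(r)})+g(y)^{\mathrm T}(y-w^{(r)})-C(w^{(r)},y)\le2K(y,w^{(r)})+E_r .$$

Since $\eta\le1$, it follows that $V_{r+1}\le(1-\eta/2)V_r$, and so $V_s\le Le^{-\eta s/2}$. Summing (16) proves (12). ■

**Proof of Theorem 1.** Rule (6) is monotone by (10). For rule (7), put $Z=\sum_iw_i\max\{g_i/\tau,1\}\ge1$, where $g_i=g_i(w)$. Lemma 1 and the inequality $x\log(x/\tau)\ge x-\tau$ give

$$\Phi(w')-\Phi(w)\ge\sum_{g_i>\tau}w_ig_i\log\frac{g_i}\tau-\log Z\ge\tau(Z-1)-\log Z\ge6\kappa\log Z.\tag{17}$$

Thus (7) is monotone too.

(i) Apply Lemma 3 with $s=\lceil2\eta^{-1}\log(1/\kappa)\rceil$ and $T=2s$. It gives $sE_T/2\le L\kappa$, and hence $E_T\le\kappa^2$. Write $v^{(0)}=w^{(T)}$. By the choice of $y$ in Lemma 3 and by (9),

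$$\Phi(z)-\Phi(v^{(0)})\le\kappa\|z-v^{(0)}\|_1+\kappa^2\qquad\text{for all }z\in\mathcal W.\tag{18}$$

Let $v^{(1)},\dots,v^{(R)}$, with $R=\lceil\eta^{-1}\rceil$, be the iterates of (7). Let $Z_r$ be the value of $Z$ at $v^{(r)}$, and put $\Lambda=\sum_{r<R}\log Z_r$. From (5) and (7),

$$v_i^{(r)}/Z_r\le v_i^{(r+1)}\le\max\{v_i^{(r)},1/m\}.$$

In particular, all weights remain at most $b$, and $v^{(R)}\ge e^{-\Lambda}v^{(r)}$ for every $r\le R$.

We show that $\Lambda\le\kappa$. Consider

$$z=\frac{v^{(R)}+2\Lambda a\mathbf 1}{1+2\kappa\Lambda}.$$

This is a mixture of $v^{(R)}$ and the uniform design, so $z_i\le b$. Also $z_i\ge a(e^{-\Lambda}+2\Lambda)/(1+2\kappa\Lambda)\ge a$, so $z\in\mathcal W$. Furthermore,

$$z\ge e^{-2\kappa\Lambda}v^{(R)}\ge e^{-(1+2\kappa)\Lambda}v^{(0)} .$$

Together with (5) and (17), this gives

$$\Phi(z)-\Phi(v^{(0)})\ge4\kappa\Lambda,\qquad\|z-v^{(0)}\|_1\le2(1+2\kappa)\Lambda\le3\Lambda .$$

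Substitution in (18) yields $\Lambda\le\kappa$.

For each $r<R$, relations (5) and (7) give

$$g_i(v^{(R)})\le e^\Lambda g_i(v^{(r)})\le e^\Lambda\tau Z_r\,v_i^{(r+1)}/v_i^{(r)} .$$

We take the geometric mean over $r$ and use $v_i^{(R)}/v_i^{(0)}\le e^L$ to obtain

$$g_i(v^{(R)})\le\tau\exp\{\Lambda+\Lambda/R+L/R\}\le e^{9\kappa}\le2^\varepsilon\le1+\varepsilon .$$

The number of steps is at most $(4\log(1/\kappa)+1)\eta^{-1}+3\le5\eta^{-1}\log(1/\kappa)$, which is (8).

(ii) The assumption on $r$ means that $\eta r/2\ge6\log(2n/\kappa)$. Apply Lemma 3 with $T=r+1$ and $s=r$. Since $L^2\le e^L\le2n/\kappa$,

$$K(y,w^{(r)})\le\frac{L^2}\kappa\Big(\frac\kappa{2n}\Big)^6\le\kappa^2a^2 .$$

Pinsker's inequality gives $|w_i^{(r)}-y_i|\le\kappa a\le\kappa y_i$ for all $i$. By (5), $g_i(w^{(r)})\le(1+4\kappa)/(1-\kappa)\le1+\varepsilon$. ■

**Remark 1** (*Origin of the Construction*). The position of the interval in (6) acts as an entropy penalty. That a penalty makes a multiplicative iteration contract in Kullback–Leibler divergence is known from the computation of Lewis weights [Padmanabhan (2026), Chu and Li (2026)]. A penalty alone, however, can lower the determinant. The width of the interval prevents this, because it makes the cost of every move nonnegative. Comparing gains with a cost of moving is the idea of Ekeland's (1974) principle and of algorithms with dry friction [Adly and Attouch (2020)]. Rule (7) is related to the rounding step of Fazel et al. (2022). The point of Lemma 3 is that geometric decay survives the dead zone, although the rule no longer has a unique fixed point.

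**Remark 2** (*Precision Not Fixed in Advance*). The final design in Theorem 1(i) has weights in $[a/2,b]$, so it is an admissible initial design for precision $\varepsilon/2$. Running the algorithm with precisions $1,\frac12,\frac14,\dots$ gives a single monotone sequence whose determinants converge to the optimal value. It reaches every precision $\varepsilon\le1$ within a constant multiple of (8) steps.

## 3. A lower bound for all monotone rules

Call a step from $w$ to $w'$ *safe* if it does not decrease the determinant in any model (1) with the same $m$, the same $n$ and the same values $d(u_i,w)$, $i\le n$. A rule cannot distinguish these models, so every step of a monotone rule is safe. The next result applies to all sequences of safe steps, even those chosen with memory or with knowledge of the optimal design.

Let $n=Nm$, and consider the design space that consists, for each $j=1,\dots,m$, of

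$$N-1\text{ copies of }\sqrt m\,e_j\quad\text{and one long point }(1+\varepsilon)\sqrt m\,e_j.\tag{19}$$

**Theorem 2.** *Let $0<\varepsilon\le10^{-3}$, let $N\ge16$ be an integer, and let $m\ge N(6+\log m)/\varepsilon^2$. In the model (19), every sequence of safe steps from the uniform design to a design of efficiency at least $1/(1+\varepsilon)$ has length at least*

$$\frac{\log N}{400\,\varepsilon}.$$

*In particular, every monotone rule needs this many iterations to reach (2).*

Put $\gamma=2\log(1+\varepsilon)$, so that $\varepsilon\le\gamma\le2\varepsilon$. In the model (19), $M(w)=\operatorname{diag}(\mu_1,\dots,\mu_m)$, and the numbers $\sigma_i=w_id(u_i,w)$ sum to one on each axis. Let $\ell_j$ be the value of $\sigma_i$ at the long point of axis $j$, and put $x=m^{-1}\sum_j\ell_j$. If axis $j$ carries total weight $\nu_j/m$, then

$$\mu_j\ge\nu_j=\mu_j(1-\ell_j+\ell_je^{-\gamma})\ge\mu_je^{-\gamma\ell_j}.$$

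Since $\sum_j\nu_j=m$, it follows that

$$\Phi(w)\le\gamma x-\frac1m\sum_j(\nu_j-1-\log\nu_j)\le\gamma x.\tag{20}$$

The maximum of $\Phi$ is $\gamma$, attained by equal weights on the long points. Efficiency $1/(1+\varepsilon)$ therefore requires $x\ge\frac12$.

We show that $x$ can grow only slowly. The reason is that, as far as the variance function reveals, the points whose weights increase most might span only a few dimensions. The first lemma constructs such a configuration by the standard rotation argument [see Kadison (2002)]. In the second, primes denote quantities computed at $w'$.

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_p\in(0,1]$ have partial sums $S_i$ and integer total $k$. There are vectors $v_i\in\operatorname{span}(e_1,\dots,e_{\lceil S_i\rceil})\subset\mathbb R^k$ with $\|v_i\|^2=\sigma_i$ and $\sum_iv_iv_i^{\mathrm T}=I_k$.*

**Lemma 5.** *Let $\varepsilon\le10^{-3}$. For each safe step in the model (19) with $\Phi(w)\ge0$, there is a number $H\ge0$ such that*

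$$H^2\le\Phi(w')-\Phi(w)+\frac{6+\log m}m,\qquad x'-x\le H\big(\sqrt x+\sqrt{x'}\big)+6\gamma(x+x').\tag{21}$$

**Proof of Lemma 4.** After $i$ vectors have been chosen, put $j=\lceil S_i\rceil$. We maintain a vector $z\in\operatorname{span}(e_1,\dots,e_j)$ with

$$\sum_{l\le i}v_lv_l^{\mathrm T}+zz^{\mathrm T}=\sum_{l\le j}e_le_l^{\mathrm T},\qquad\|z\|^2=j-S_i,$$

starting from $z=0$. If $\sigma_{i+1}\le\|z\|^2$, take $v_{i+1}=z\cos\alpha$ and replace $z$ by $z\sin\alpha$. Otherwise $\lceil S_{i+1}\rceil=j+1\le k$. In that case take $v_{i+1}=z\cos\alpha+e_{j+1}\sin\alpha$ and replace $z$ by $e_{j+1}\cos\alpha-z\sin\alpha$. In both cases $\alpha$ can be chosen so that $\|v_{i+1}\|^2=\sigma_{i+1}$, and the identities are preserved. At the end $z=0$. ■

**Proof of Lemma 5.** Safety in the model itself gives $\Phi(w')\ge\Phi(w)\ge0$. Let $J$ be the set of axes with $\nu_j,\nu_j'\in[\frac12,2]$, and let $k=|J|$. Outside this interval $\nu-1-\log\nu>\frac16$, so (20) gives

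$$(m-k)/m\le6\gamma(x+x')<1 .$$

Let $I$ index the points on the axes in $J$, and define

$$H^2=\frac1m\sum_{i\in I}\Big(\sqrt{\sigma_i'}-\sqrt{\sigma_i}\Big)^2 .$$

By the Cauchy–Schwarz inequality, the axes in $J$ contribute at most $H(\sqrt x+\sqrt{x'})$ to $x'-x$. Each other axis contributes at most $1/m$. This proves the second inequality in (21).

Put $q_j=\mu_j'/\mu_j$. For $j\in J$ we have $\frac15\le q_j\le5$, because $4e^\gamma\le5$. If $u_i$ lies on axis $j(i)$ and $w_i>0$, then

$$t_i:=w_i'/w_i=q_{j(i)}\,\sigma_i'/\sigma_i.\tag{22}$$

Order the indices $i\in I$ with $w_i>0$ so that $t_i$ is nonincreasing. Apply Lemma 4 to their values $\sigma_i$, identifying $\mathbb R^k$ with the span of the axes in $J$. For $i\in I$, replace $u_i$ by $v_i/\sqrt{w_i}$ if $w_i>0$, and by $\sqrt{d(u_i,w)}\,e_1\in\mathbb R^k$ if $w_i=0$. Leave the other points unchanged.

In the new model, the block of $M(w)$ on $\mathbb R^k$ is $I_k$, and all values $d(u_i,w)$ are as before. Let $B$ be the corresponding block of $M(w')$. Safety gives

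$$0\le\log\det B+\sum_{j\notin J}\log q_j.\tag{23}$$

We bound the diagonal of $B$. First,

$$B_{11}\le\operatorname{tr}B=\sum_{i\in I}w_i'\,d(u_i,w)=\sum_{j\in J}q_j\le5m .$$

Define the nonincreasing function $t(s)=t_i$ for $S_{i-1}\le s<S_i$, where $S_0=0$. For $j\ge2$, only vectors $v_i$ with $S_i>j-1$ can have a nonzero $j$th coordinate, and $\sum_iv_{ij}^2=1$. Thus $B_{jj}\le t(j-1)$. By Hadamard's inequality,

$$\log\det B\le\log(5m)+\int_0^{k-1}\log t(s)\,ds=\log(5m)+\sum_{i\in I}\hat\sigma_i\log t_i,$$

where $0\le\hat\sigma_i\le\sigma_i$ and $\sum_{i\in I}\hat\sigma_i=k-1$. Terms with $\hat\sigma_i=0$ are omitted, and the others are finite by (23).

We now split $\log t_i$ according to (22). The two resulting sums satisfy

$$\sum_{i\in I}\hat\sigma_i\log q_{j(i)}\le\sum_{j\in J}\log q_j+\log5$$

and, since $\log s\le2(\sqrt s-1)$,

$$\sum_{i\in I}\hat\sigma_i\log\frac{\sigma_i'}{\sigma_i}\le2\sum_{i\in I}\sqrt{\sigma_i\sigma_i'}-2(k-1)=2-mH^2 .$$

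Substituting in (23) gives $mH^2\le m(\Phi(w')-\Phi(w))+\log(25m)+2$. This implies the first inequality in (21). ■

**Proof of Theorem 2.** Suppose the required efficiency is attained after $R$ steps. Let $\Phi_r$ and $x_r$ be the values at the $r$th design. Let $H_r$ belong to the step from $r$ to $r+1$, and put $X_r=\max_{s\le r}x_s$. The sequence $\Phi_r$ is nondecreasing, and

$$\Phi_0=\log\Big(1+\frac{e^\gamma-1}N\Big)\ge\frac\gamma N,\qquad\Phi_R\le\gamma,\qquad X_0=\frac{e^\gamma}{N-1+e^\gamma}\in\Big[\frac1N,\frac2N\Big],\qquad X_R\ge\frac12 .$$

Put $h_r=H_r/\sqrt{X_{r+1}}$. By (20), $\Phi_{r+1}\le\gamma X_{r+1}$. By assumption, $(6+\log m)/m\le\gamma^2/N\le\gamma^2X_{r+1}$. Hence Lemma 5 gives

$$h_r^2\le\gamma\Big(1-\frac{\Phi_r}{\Phi_{r+1}}\Big)+\gamma^2,\qquad\sum_{r<R}h_r^2\le\gamma\log\frac{\Phi_R}{\Phi_0}+R\gamma^2\le\gamma\log N+R\gamma^2 .$$

If $X_{r+1}>X_r$, then $X_{r+1}-X_r\le x_{r+1}-x_r$. So in all cases the second inequality in (21) gives

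$$1-X_r/X_{r+1}\le2h_r+12\gamma .$$

The right side is below $\frac12$, since $h_r^2\le\gamma+\gamma^2$ and $\gamma\le0.002$. Therefore $\log(X_{r+1}/X_r)\le4h_r+24\gamma$. Summing and applying the Cauchy–Schwarz inequality, we find

$$\tfrac12\log N\le\log\frac N4\le4\sqrt{R\gamma\log N}+28R\gamma .$$

This fails if $R\gamma\le(\log N)/200$. As $\gamma\le2\varepsilon$, the theorem follows. ■

**Remark 3** (*Exact Order for the Efficiency*). For (3) with $\beta_r=0$, Chu and Li (2026, Theorem 7) give $\Phi(w^*)-\Phi(w^{(r)})\le K(w^*,w^{(0)})/r$. For the uniform start this is at most $\log(n/m)/r$, because $w_i^*\le1/m$. Suppose the aim is only to attain efficiency $1/(1+\varepsilon)$, without certifying it by (2). In the range of Theorem 2, the optimal order among monotone rules is then exactly $\varepsilon^{-1}\log(n/m)$. For this aim, no monotone rule improves the worst case of Titterington's rule by more than a constant factor.

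## 4. Comparisons

Table 1 lists bounds that do not depend on the conditioning of the model. One iteration means one exact evaluation of the variance function.

**Table 1.** Order of the number of iterations sufficient for (2), with uniform start, $n\ge2m$ and $\varepsilon\le\frac12$.

| Method | Iterations | Monotone updating rule |
|---|---|---|
| Vertex direction [Khachiyan (1996)] | $m(\varepsilon^{-1}+\log m+\log\log n)$ | yes |
| Rule (3) with $\beta_r=0$ | $m\,\varepsilon^{-2}\log(n/m)$ | yes |
| Average of its iterates [Cohen et al. (2019)] | $\varepsilon^{-1}\log(n/m)$ | no |
| Lewis weight iteration [Padmanabhan (2026)] | $\varepsilon^{-1}\log(n/m)\log(n/\varepsilon)$ | no |
| Theorem 1(i) | $\varepsilon^{-1}\log(n/(m\varepsilon))\log(1/\varepsilon)$ | yes |

The second row follows from the bound quoted in Remark 3. If (2) fails, add mass $\alpha/m$ at a violating point, with $\alpha=\varepsilon/(1+\varepsilon)$, and renormalize. This raises $\log\det M$ by at least $\log(1+\varepsilon)-\alpha\ge\varepsilon^2/8$. The fourth row uses $\ell_p$ Lewis weights with $p$ of order $\varepsilon^{-1}\log(n/m)$.

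Theorem 1 removes the factor $m$ from the bounds for monotone rules. It does not improve on the averaged bound in the third row, and a vertex direction step is cheaper than a step that changes all weights independently. The results concern worst cases, and no numerical comparison is claimed.

The lower bound closest to Theorem 2 is that of Dragomir et al. (2022). It concerns Bregman methods on general relatively smooth functions and does not give a hard design problem. We do not know whether the factor $\log(1/\varepsilon)$ in (4) can be removed.

## 5. Other optimality criteria

### 5.1. Bayesian *D*-optimal designs

Let the vectors $u_i(\theta)\in\mathbb R^m$ depend measurably on a parameter with prior $\pi$, and suppose that they span $\mathbb R^m$ almost surely. Let $M(w,\theta)$ and $d_i(w,\theta)$ be the corresponding information matrix and variance function. With $\bar w$ the uniform design, put

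$$\Phi(w)=\frac1m\int\log\frac{\det M(w,\theta)}{\det M(\bar w,\theta)}\,\pi(d\theta),\qquad d_{\pi,i}(w)=\int d_i(w,\theta)\,\pi(d\theta).$$

Both integrands are bounded for positive $w$. We use $d_\pi$ in place of $d$ in the updating and stopping rules. A rule is now called monotone if it never decreases $\Phi$, for any model and any prior.

**Theorem 3.** *For Bayesian D-optimality the following statements hold.*

*(i) Theorem 1 is valid with the same constants for every prior.*

*(ii) Let $m=1$, $n\ge16$ and $0<\varepsilon\le10^{-3}$. There is a problem in which every monotone rule, started at the uniform design, needs at least $(\log n)/(400\varepsilon)$ iterations to reach (2).*

*(iii) For every integer $R\ge2$ there is a problem with $m=1$, $n=5$ and a two-point prior such that algorithm (3), with uniform start and $0\le\beta_r\le\min_id_{\pi,i}(w^{(r)})$, has $\max_id_{\pi,i}(w^{(r)})>6/5$ for all $r\le R$.*

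The shifts in (iii) include the choice recommended by Dette et al. (2008). Thus the stopping time of their Bayesian algorithm has no bound in terms of $m$, $n$ and $\varepsilon$, while the algorithm of Theorem 1(i) always stops within (8) steps. The case $m=1$ also contains maximum likelihood estimation of mixing proportions and the portfolio problem of Cover (1984).

**Proof of Theorem 3.** (i) Section 2 uses only (5), Lemma 1 and the fact that $\Phi$ is concave with gradient $g=d_\pi/m$. Differentiation under the integral is justified by $d_i(w,\theta)\le1/w_i$. Concavity, (5) and the left half of Lemma 1 follow by integration. For the right half, integrate and apply Jensen's inequality in the form

$$\int d_i(y,\theta)\log\frac{d_i(w,\theta)}{d_i(y,\theta)}\,\pi(d\theta)\le d_{\pi,i}(y)\log\frac{d_{\pi,i}(w)}{d_{\pi,i}(y)} .$$

(ii) Take the model (19) with $m=1$, $N=n$ and a one-point prior. Consider a step of a monotone rule from $w$ to $w'$, with $\sigma_i$ and $t_i$ as in Section 3.

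We build another problem with the same data. For each $l$ with $w_l>0$, take a parameter value $\theta_l$ of prior mass $\sigma_l$, with $u_l^2(\theta_l)=1/w_l$ and $u_i(\theta_l)=0$ for $i\ne l$. From one of these values split off a copy of small mass $p$. At this copy, set $u_i^2=d(u_i,w)/p$ for all $i$ with $w_i=0$.

The new problem has the same variance function at $w$. As $p\to0$, the increment of its criterion tends to $\sum_{w_i>0}\sigma_i\log t_i$, so this sum is nonnegative. By (22), in the original problem,

$$\Phi(w')-\Phi(w)\ge\sum_{w_i>0}\sigma_i\log\frac{\sigma_i}{\sigma_i'}\ge\sum_i\Big(\sqrt{\sigma_i'}-\sqrt{\sigma_i}\Big)^2=H^2 .$$

Hence (21) holds without the term $(6+\log m)/m$. That term was the only reason for the condition on $m$ in Theorem 2, whose proof now applies.

(iii) Let $\delta=4^{-R-1}$. Give prior masses $1-p$ and $p$ to two parameter values at which $(u_1^2,\dots,u_5^2)$ equals

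$$(0,\,1,\,2,\,\delta,\,0)\qquad\text{and}\qquad(0,\,1,\,1,\,\delta^{-2},\,4/p),$$

respectively. The first point forces $\beta_r=0$. Put $z_r=w_5^{(r)}/p$ for $r\ge1$.

By induction on $r$, the weights and $z_r$ have limits as $p\to0$, which we denote by the same letters. For $r\ge1$, the limiting design has $(w_2,w_3,w_4)$ proportional to $(1,2^r,\delta^r)$, with total mass one. Moreover, $z_1=1$ and

$$\frac{z_{r+1}}{z_r}=\lim_{p\to0}d_{\pi,5}(w^{(r)})=\frac4{D_r+4z_r},\qquad D_r=\frac{1+2^r+\delta^{r-2}}{1+2^r+\delta^r}.$$

Here $D_1\ge1/(4\delta)$, and $1\le D_r\le6/5$ for $r\ge2$. It follows that $z_2\le16\delta$ and $z_r\le4^r\delta\le\frac14$ for $2\le r\le R$. For these $r$, the limit of $d_{\pi,5}$ is at least $20/11$.

For $r=0$ and $r=1$, the limits of $d_{\pi,3}$ are $10/(3+\delta)$ and $2(3+\delta)/(5+\delta^2)$. All these limits exceed $6/5$, so the assertion holds for sufficiently small $p$. ■

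### 5.2. *E*-optimal designs

Suppose that the smallest eigenvalue $\lambda>0$ of $M(w)$ is simple, with unit eigenvector $p$. The role of the variance function is then taken by $\phi_i=(p^{\mathrm T}u_i)^2$. Dette et al. (2008) conjectured that a sufficiently damped multiplicative rule based on $\phi$ is monotone. For $m\ge2$, however, no rule based on $(w,\phi)$ can change a positive design and be monotone in every model.

To see this, let $w'\ne w$ and choose $l$ with $w_l'<w_l$. The vector $X_1=(p^{\mathrm T}u_i)_{i\le n}$ has squared norm $\lambda$ in $L^2(w)$. Complete it to an orthogonal system $X_1,\dots,X_m$ in $L^2(w)$ whose span contains $e_l$, giving $X_2,\dots,X_m$ squared norm $\lambda+\delta$ with $\delta>0$.

The rows of $(X_1,\dots,X_m)$ define a model with the same simple smallest eigenvalue and the same $\phi$. In this model, some unit vector $z$ is orthogonal to all design points except the $l$th. Therefore, for small $\delta$,

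$$\lambda_{\min}(M(w'))\le z^{\mathrm T}M(w')z=\frac{w_l'}{w_l}\,z^{\mathrm T}M(w)z\le\frac{w_l'}{w_l}(\lambda+\delta)<\lambda .$$
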